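# On the Limits of Denseness Criteria for the Convergence of Bayes Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes mixture $\xi$ over a countable class learns every member $\mu$ with probability one. It also singles out individual sequences on which it ought to succeed, the $\mu/\xi$-random ones, on which $\xi/\mu$ stays bounded. Hutter proved convergence on all these sequences for dense Bernoulli classes, refuted it for Bernoulli classes with a gap, and suggested that denseness might govern larger classes too. We show how far criteria of this kind can go. The first part classifies all countable i.i.d. classes over finite alphabets. Some prior converges iff the likelihood has no spurious local maximum at $\mu$, and every prior converges iff its global maxima at $\mu$ are stable. The second part shows that no comparable criterion exists in general. For binary finite-state sources, the existence of a convergent prior is $\mathbf\Sigma^1_2$-complete, and convergence for all priors is $\mathbf\Pi^1_1$-complete. Borel criteria are also impossible for finite-order Markov chains and for i.i.d. classes over a countable alphabet. Finally, there is a recursive class that has convergent mixtures, none of which is approximable or even hyperarithmetical.

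**Keywords.** Sequence prediction; mixture distributions; individual randomness; posterior convergence; descriptive complexity.

## 1 Introduction

A forecaster who knows only that the data come from some member $\mu$ of a countable class $\mathcal M$ can predict with a weighted average $\xi$ of the class. The predictions converge to those of $\mu$ with probability one, whatever the class and the positive weights [Sol78, Hut05]. This guarantee does not say on which sequences they converge.

For Solomonoff's prior $M$, the obvious candidates are the Martin-Löf random sequences, on which $M/\mu$ is bounded. Hutter and Muchnik [HM07] found a universal semimeasure that fails on one of them. Lattimore and Hutter [LH15] showed that every universal mixture does.

To isolate the role of the class, Hutter [Hut05] replaced $M$ by an arbitrary mixture $\xi$, both as the predictor and in the definition of randomness. His Theorem 12 treats Bernoulli classes. Convergence holds on all $\mu/\xi$-random sequences if the parameters are dense in $[0,1]$. It fails if two parameters in $(0,1)$ have no other between them. He remarked that this extends to finite alphabets and raised the prospect of a denseness characterization for much richer classes (see also [Hut09, Sec. 4]). To our knowledge, his theorem is still the best published result on which classes converge.

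Our first contribution is an exact answer for i.i.d. classes over a finite alphabet. A pair $(\mathcal M,\mu)$ converges for all weights, for some weights only, or for none, and we characterize each case by the shape of the likelihood. The case in which the weights matter does not appear in [Hut05].

Our second contribution is a lower bound on the complexity of every criterion. By definition, a convergent mixture exists if *there are* weights such that *all* random sequences are predicted well. We prove that neither of these two quantifiers over infinite objects can be removed, even for finite-state sources. Hence no notion of denseness characterizes convergence in general.

**Related work.** For multinomial priors of full support, Diaconis and Freedman [DF90] proved that the posterior concentrates near the observed frequencies on every sequence. Berk [Ber66] observed that tied best approximations can keep a posterior from converging under misspecification. The sets $C_S$ below are versions of the logarithmic Voronoi cells of [AH21]. Ryabko [Rya10] characterized predictable classes for probabilistic modes of convergence, under which countable classes are always predictable. The closest analogue of our lower bound that we know is Becker's theorem [Bec87]: having a pointwise convergent subsequence is $\mathbf\Sigma^1_2$-complete for sequences of continuous functions. Our Markov construction adapts Gold's argument with ascending chains of finite languages [Gol67].

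**Contents.** Section 2 defines the convergence property. Section 3 gives the classification of i.i.d. classes with examples, and Section 4 proves it. Section 5 recalls the descriptive set theory we need. Section 6 states the lower bounds, and Section 7 proves them. Section 8 concludes.

**Notation.** The alphabet $\mathcal X$ is finite unless stated otherwise, and $\mathbb N=\{1,2,\dots\}$. We write $\ell(x)$ for the length of a string, $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $\omega_{1:n}$ for the first $n$ symbols of a sequence. For a measure $\nu$, the probability of the prefix $x$ is $\nu(x)$, and $\nu(a|x)=\nu(xa)/\nu(x)$. The fair coin is $\lambda$. On vectors, $|\cdot|$ is the maximum norm.

## 2 Mixtures and their Random Sequences

Let $\mathcal M$ be a countable class of probability measures. *Weights* are positive summable numbers $w_\nu$, and their mixture is $\xi=\sum_\nu w_\nu\nu$. A common factor affects nothing below, so we assume that given weights sum to 1 and do not normalize weights that we construct. For $\mu\in\mathcal M$ and $\mu(x)>0$, put
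$$r_\nu(x):=\frac{\nu(x)}{\mu(x)},\qquad Z(x):=\frac{\xi(x)}{\mu(x)}=\sum_\nu w_\nu r_\nu(x),\qquad Y(x):=Z(x)-w_\mu .$$
The posterior weight of $\nu$ is $w_\nu r_\nu/Z$. Omitting terms with $r_\nu(x)=0$, we have
$$\xi(a|x)-\mu(a|x)=\sum_\nu\frac{w_\nu r_\nu(x)}{Z(x)}\,\big[\nu(a|x)-\mu(a|x)\big].\tag{1}$$

**Definition 1 ($\mu/\xi$-randomness [Hut05]).** A sequence $\omega$ whose prefixes have positive $\mu$-probability is *$\mu/\xi$-random* if $\sup_nZ(\omega_{1:n})<\infty$.

Equivalently, the posterior weight of $\mu$ stays bounded away from zero. We say *random* when $\mu$ and $\xi$ are clear.

**Definition 2 (Good weights).** The weights $w$ are *good for $\mu$* if $\xi(a|\omega_{1:n})-\mu(a|\omega_{1:n})\to0$ for every $a\in\mathcal X$ and every $\mu/\xi$-random $\omega$.

The weights enter twice. They determine the predictions, and they determine the sequences on which the predictions are judged.

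## 3 Convergence in I.I.D. Classes

Let $\Delta$ be the simplex of distributions on $\mathcal X$, and identify $\theta\in\Delta$ with its i.i.d. measure. Fix a countable $\Theta\subseteq\Delta$ and $\mu\in\Theta$. The likelihood for a frequency vector $p\in\Delta$ is
$$L_p(\theta):=\prod_a\theta(a)^{p(a)}\qquad(0^0:=1).$$
If the symbols seen so far form the set $S$, only parameters that are positive on $S$ survive. We therefore let $\Delta_S$ be the set of distributions vanishing outside $S$, and define
$$\Theta_S:=\{\theta\in\Theta:\theta(a)>0\ \forall a\in S\},\qquad C_S:=\{p\in\Delta_S:L_p(\theta)\le L_p(\mu)\ \forall\theta\in\Theta_S\}.$$
We call $S$ *admissible* if $\mu\in\Theta_S$ and $C_S\ne\emptyset$. We call $\theta$ *$\varepsilon$-far* if $|\theta-\mu|\ge\varepsilon$.

**Definition 3 (Gaps and near-gaps).**

*i)* $\Theta$ has a *gap at $\mu$* if, for some admissible $S$ and some $p\in\Delta_S$, the point $\mu$ is a (not necessarily strict) local maximizer of $L_p$ on $\Theta_S$ but is not its unique global maximizer.

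*ii)* $\Theta$ has a *near-gap at $\mu$* if, for some admissible $S$ and some $\varepsilon>0$, there are $p_k\in\Delta_S$ converging to a point of $C_S$ and $\varepsilon$-far $\theta_k\in\Theta_S$ with $L_{p_k}(\theta_k)\ge L_{p_k}(\mu)$.

We call $\Theta$ *positive* if $\Theta_{\mathcal X}=\Theta$. In that case only $S=\mathcal X$ has to be checked, because $\mu\in C_{\mathcal X}$, and $\Theta_S=\Theta$ and $C_S\subseteq C_{\mathcal X}$ for all $S$.

**Theorem 4 (Classification of i.i.d. classes).** *Let $\Theta\subseteq\Delta$ be countable and $\mu\in\Theta$.*

*i) Some weights are good for $\mu$ iff $\Theta$ has no gap at $\mu$.*

*ii) All weights are good for $\mu$ iff $\Theta$ has no near-gap at $\mu$.*

*iii) If $\Theta$ is positive, a single choice of weights is good for all $\mu$ at which $\Theta$ has no gap.*

The idea is as follows. If there is no gap, then data that favor a distant $\theta$ over $\mu$ also favor some parameter close to $\mu$. When these nearby parameters are much heavier than $\theta$, they drive up $Z$ before $\theta$ can influence the prediction. At a gap, the data can promote $\theta$ without promoting any neighbor of $\mu$.

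**Corollary 5 (Positive classes).** *Let $\Theta$ be positive, with closure $\overline\Theta$.*

*i) All weights are good for $\mu$ iff $\mu$ is the unique maximizer of $L_p$ on $\overline\Theta$ for every $p\in C_{\mathcal X}$.*

*ii) This holds if $\overline\Theta$ contains the normalization of $\sqrt{\mu\theta}$ for each $\theta\in\overline\Theta$, for instance if $\Theta$ is dense in a log-linear family.*

*iii) For a Bernoulli class $\Theta\subset(0,1)$, all weights are good for $\mu$ if, on each side of $\mu$, the set $\Theta$ is empty or accumulates at $\mu$. Otherwise no weights are good for $\mu$.*

**Proof.** (i) $L_p(\theta)$ is continuous in $\theta$ and jointly upper semicontinuous. A cluster point of the $\theta_k$ in a near-gap therefore ties with $\mu$ at $\lim p_k$. Conversely, let $\theta\in\overline\Theta\setminus\{\mu\}$ tie with $\mu$ at $p\in C_{\mathcal X}$. By Gibbs' inequality, $\theta$ strictly beats $\mu$ at $p_k=(1-\frac1k)p+\frac1k\theta$. So does some $\theta_k\in\Theta$ close to $\theta$, which gives a near-gap.

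(ii) If $\theta\neq\mu$ ties with $\mu$, their normalized geometric mean beats $\mu$, because $\sum_a\sqrt{\mu(a)\theta(a)}<1$.

(iii) $L_p$ strictly increases on $[0,p]$ and strictly decreases on $[p,1]$. Suppose $\Theta$ has points above $\mu$ that do not accumulate at $\mu$. Taking one of them as $p$ exhibits a gap, and likewise below $\mu$. Now suppose this happens on neither side, and let $p\in C_{\mathcal X}$. If $p>\mu$, then $\Theta\cap(\mu,p]=\emptyset$. So $\Theta$ has no points above $\mu$, and $\mu$ is the unique maximizer on $\overline\Theta$. The case $p<\mu$ is symmetric, and $p=\mu$ is clear. $\Box$

Three examples show how these conditions differ from denseness.

**All weights are good.** Let $\Theta$ be a countable dense subset of the Cantor set that avoids $0$, $1$ and the endpoints of the removed intervals. It is nowhere dense, yet all weights are good for all its members. If we add one endpoint of a removed interval, the closure stays the same, but no weights are good for the new member.

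**No weights are good.** Let $\mathcal X=\{1,2,3,4\}^2$, and let $\Theta$ consist of all positive rational probability matrices of rank at most two. This is the rational part of a standard latent class model. Let $p$ be $\frac4{40}$ on the diagonal and $\frac2{40}$ elsewhere. Zhu, Jiang and Gao [ZJG11] proved that
$$\mu=\frac1{40}\begin{pmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{pmatrix}$$
maximizes $L_p$ over all probability matrices of rank at most two. Exchanging the indices 2 and 3 in both rows and columns gives a second maximizer. So there is a gap at $\mu$, although $\Theta$ has no isolated points.

**The weights matter.** Let $|\mathcal X|=3$ and $\mu=(\frac12,\frac14,\frac14)$, and let $p$ be uniform. Let $\Theta$ consist of $\mu$ and all positive rational $\theta$ with $L_p(\theta)<L_p(\mu)$. The point $(\frac14,\frac12,\frac14)\in\overline\Theta$ ties with $\mu$, so some weights are not good for $\mu$.

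Now let $\mu$ be a local maximizer of $L_q$ on $\Theta$, and hence on $\overline\Theta$. The Lagrange condition gives $q=(1-t)\mu+tp$ with $t\ge0$, so
$$\ln\frac{L_q(\theta)}{L_q(\mu)}=-(1-t)D(\mu\|\theta)+t\ln\frac{L_p(\theta)}{L_p(\mu)},$$
where $D$ is the relative entropy. If $t>1$, this is positive at all other points of the level curve of $L_p$ through $\mu$, contradicting local maximality. If $t\le1$, it is negative on $\Theta\setminus\{\mu\}$. Hence there is no gap, and other weights are good for $\mu$.

## 4 Proof of Theorem 4

We first reduce prediction to posterior concentration. Let $F_\varepsilon(x)$ be the sum of $w_\theta r_\theta(x)$ over all $\varepsilon$-far $\theta$.

**Lemma 6 (Good = concentrating).** *The weights are good for $\mu$ iff $F_\varepsilon(\omega_{1:n})\to0$ for all $\varepsilon>0$ and all random $\omega$.*

**Proof.** Sufficiency follows from (1) and $Z\ge w_\mu$. For necessity, let $\omega$ be random and let $\mathbf E_n$ denote the posterior expectation after $\omega_{1:n}$. Then $\mathbf E_n\theta(a)\to\mu(a)$.

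If $\mu(a)>0$, the sequence $a\omega$ is also random, because $Z(ax)\le Z(x)/\mu(a)$. By exchangeability,
$$\mathbf E_n[\theta(a)^2]=\xi(a|\omega_{1:n})\,\xi(a|a\omega_{1:n})\to\mu(a)^2 .$$
If $\mu(a)=0$, the same limit follows from $\theta(a)^2\le\theta(a)$. Thus $\mathbf E_n[(\theta(a)-\mu(a))^2]\to0$ for all $a$. Chebyshev's inequality gives $F_\varepsilon/Z\to0$, and $Z$ is bounded. $\Box$

**Walks.** Fix $S\neq\emptyset$ with $\mu\in\Theta_S$. For $\theta\in\Theta_S$ let $f_\theta:=(\ln\frac{\theta(a)}{\mu(a)})_{a\in S}$. A string $x\in S^n$ with frequency vector $p$ satisfies
$$r_\theta(x)=e^{n\,p\cdot f_\theta},\qquad p\cdot f_\theta=\ln\frac{L_p(\theta)}{L_p(\mu)}.\tag{2}$$
Put $\beta:=1+\max_{a\in S}\ln\frac1{\mu(a)}$ and $B:=e^{2|\mathcal X|\beta}$. All coordinates of all $f_\theta$ are at most $\beta$. In particular, one symbol multiplies any $r_\theta$ by at most $B$.

For $p\in\Delta_S$, choose a sequence $\rho^p$ whose count vectors pass through $\lceil np\rceil$ for $n=0,1,2,\dots$, with coordinatewise rounding. Each prefix has a count vector $np+v$ with $0\le v(a)\le2$. To *follow $p$* means to append a prefix of $\rho^p$ to the current string. While we follow $p$, for $\theta\in\Theta_S$:

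- if $p\cdot f_\theta\le0$, then $r_\theta$ never exceeds $B$ times its starting value;
- $r_\theta$ tends to $0$, stays bounded away from $0$, or tends to $\infty$, according as $p\cdot f_\theta$ is negative, zero or positive.

The sequences we construct begin with a string $x_0$ that lists $S$. After $x_0$, we have $r_\theta=0$ for all $\theta\notin\Theta_S$.

Finally, let $\omega$ be random, and let $S$ be the set of symbols occurring in it. Each $r_\theta$ is bounded along $\omega$. By (2), all cluster points of the frequency vectors of $\omega$ lie in $C_S$. In particular, $S$ is admissible.

**(i) A gap excludes good weights.** Let $S$ and $p$ witness the gap, and let $w$ be arbitrary.

Suppose first that $q\cdot f_\theta=0$ for some $q\in C_S$ and $\theta\in\Theta_S\setminus\{\mu\}$. Then $x_0\rho^q$ is random, and $r_\theta$ stays bounded away from zero along it. By Lemma 6, $w$ is not good.

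Otherwise we have
$$q\cdot f_\theta<0\qquad\text{for all }q\in C_S\text{ and }\theta\in\Theta_S\setminus\{\mu\}.\tag{3}$$
Choose $\varepsilon>0$ such that $p\cdot f_\theta\le0$ for all $\theta\in\Theta_S$ that are not $\varepsilon$-far. Since $\mu$ is not the unique maximizer of $L_p$, (3) shows that $p\notin C_S$. So some $\varepsilon$-far $\theta\in\Theta_S$ has $p\cdot f_\theta>0$. Fix $q\in C_S$, and after $x_0$ alternate two steps.

1. Follow $q$ until $Y<1$. This happens by (3) and dominated convergence.
2. Follow $p$ until $F_\varepsilon\ge1$ for the first time.

During step 2, both $F_\varepsilon$ and $Y-F_\varepsilon$ are at most $B$. During the next step 1, therefore, $Y\le2B^2$. The resulting sequence is random and has $F_\varepsilon\ge1$ infinitely often.

**(ii) Without a near-gap, all weights are good.** Let $\omega$ be random with symbol set $S$ and frequency vectors $p_n$, and fix $\varepsilon>0$. For all large $n$, every $\varepsilon$-far $\theta\in\Theta_S$ has $p_n\cdot f_\theta<0$, since otherwise a subsequence would witness a near-gap. So eventually all $\varepsilon$-far $\theta$ have $r_\theta\le1$ simultaneously.

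Constant sequences in Definition 3(ii) show that (3) holds. Hence $\limsup_np_n\cdot f_\theta<0$ for each $\theta\in\Theta_S\setminus\{\mu\}$, and $r_\theta\to0$. Dominated convergence gives $F_\varepsilon\to0$.

**(ii) With a near-gap, some weights are not good.** Let $S$, $\varepsilon$, $\theta_k$ and $p_k\to p\in C_S$ witness the near-gap. By the first part we may assume that there is no gap, so (3) holds.

We claim that for every finite $H\subseteq\Theta_S\setminus\{\mu\}$ there are $p'\in\Delta_S$ and an $\varepsilon$-far $\theta'\in\Theta_S$ with
$$p'\cdot f_{\theta'}>0\qquad\text{and}\qquad p'\cdot f_\eta<0\quad\forall\eta\in H.\tag{4}$$
For large $k$, we have $p_k\cdot f_\eta<0$ on $H$, and the support of $p_k$ contains that of $p$. The vector $f_{\theta_k}$ must have a positive coordinate. If it had none, $p_k\cdot f_{\theta_k}\ge0$ would force $p\cdot f_{\theta_k}=0$, contrary to (3). Moving $p_k$ slightly toward the corresponding vertex of $\Delta_S$ proves the claim.

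Enumerate $\Theta_S\setminus\{\mu\}$ as $\eta_1,\eta_2,\dots$, and start from $x_0$ with $H_1=\emptyset$. Stage $k$ is as follows.

1. Take $p'_k$ and $\theta'_k$ from (4) for $H_k$. Let $Q_k$ be $2^k$ times the maximum of $r_{\theta'_k}$ over all prefixes so far, including the empty one. Thus $Q_k\ge2^k$.
2. Follow $p'_k$ until $r_{\theta'_k}\ge Q_k$ for the first time.
3. Put $H_{k+1}=H_k\cup\{\eta_k,\theta'_k\}$, and follow $p$ until $r_\eta\le1$ for all $\eta\in H_{k+1}$.

Members of $H_k$ have ratio at most $B^2$ from stage $k$ on. So on the resulting sequence $\omega$, every $s_\theta:=\sup_{n\ge0}r_\theta(\omega_{1:n})$ lies in $[1,\infty)$. Moreover, $r_{\theta'_k}/Q_k$ is at most $B^2$ during stage $k$ and at most $2^{-k}B^2$ at all other times.

Take positive $u_\theta$ with sum 1. Give $\theta$ the weight $u_\theta/s_\theta$, and add $1/Q_k$ to the weight of $\theta'_k$. Then $Z\le1+2B^2$ along $\omega$, while $F_\varepsilon$ reaches 1 in every stage. This completes (ii).

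It remains to construct good weights when there is no gap.

**Lemma 7 (Guards).** *Assume there is no gap at $\mu$. Let $S$ be admissible, $\theta\in\Theta_S\setminus\{\mu\}$ and $\delta>0$. Then there are a finite set $G$ with $\mu\in G\subseteq\Theta_S$, lying within distance $\delta$ of $\mu$, a neighborhood $V$ of $\theta$ in $\Theta$, and $N>0$, such that $R:=\sup_{\theta'\in V}r_{\theta'}$ satisfies:*

*a) $R(x)\le\max_{\eta\in G}r_\eta(x)^N$ for all $x\in S^*$;*

*b) $R(\omega_{1:n})\to0$ for every $\omega\in S^\infty$ that is random for some weights.*

**Proof.** Let $K_\alpha:=\{p\in\Delta_S:p\cdot f_\theta\ge-\alpha\}$. For $p\in K_0$, the point $\mu$ is not the unique global maximizer of $L_p$, so it is not a local maximizer. Thus $p\cdot f_\eta>0$ for some $\eta\in\Theta_S$ within distance $\delta$ of $\mu$.

By compactness, there is a finite set $G$ of such $\eta$, to which we add $\mu$, with $\max_{\eta\in G}p\cdot f_\eta>0$ on $K_0$. By compactness again, there are $\alpha,\gamma>0$ such that this maximum is at least $\gamma$ on $K_\alpha$. Choose $V\subseteq\Theta_S$ so that $f_{\theta'}\le f_\theta+\alpha/2$ coordinatewise for $\theta'\in V$.

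Let $x\in S^n$ have frequency vector $p$. If $p\notin K_\alpha$, then $R(x)\le e^{-\alpha n/2}\le r_\mu(x)=1$. If $p\in K_\alpha$, then $R(x)\le e^{\beta n}$ and $\max_{\eta\in G}r_\eta(x)\ge e^{\gamma n}$. This proves (a) with $N=\beta/\gamma$. On a random sequence the second case occurs only finitely often, which proves (b). $\Box$

**(iii) Simultaneously good weights.** Let $\Theta=\{\theta_1,\theta_2,\dots\}$ be positive, and let $J$ be the set of $j$ with no gap at $\theta_j$. We use Lemma 7 with $S=\mathcal X$. The weights will be paid out of accounts $1,2,\dots$. Step $k$ fixes a budget $b_k\le2^{-k}$ for account $k$, and a neighborhood $V_k$ of $\theta_k$ in which it must be spent.

1. For each $j\in J$ with $j<k$, apply Lemma 7 to $\mu=\theta_j$ and $\theta=\theta_k$. Take $\delta\le1/k$ so small that the guard set $G_{jk}$ lies in $V_j$. Pay $2^{-k}b_j/|G_{jk}|$ from account $j$ to each member of $G_{jk}$.
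2. Let $m_k$ be the smallest of these payments, $N_k$ the largest of the exponents, and $V_k$ the intersection of the neighborhoods. If there is no such $j$, put $m_k=N_k=1$ and $V_k=\Theta$.
3. Put $b_k:=2^{-k}(m_k/k)^{N_k}$, and pay $b_k/2$ from account $k$ to $\theta_k$.

Let $w_\theta$ be the total received by $\theta$. Account $k$ pays at most $b_k$ altogether, and only to members of $V_k$. The weights are thus positive and summable.

Fix $j\in J$, $\mu=\theta_j$, $\varepsilon>0$, and a sequence along which $Z\le c$. We split $F_\varepsilon$ by accounts.

An account $k>j$ contributes at most $b_k\sup_{\theta\in V_k}r_\theta$, which tends to zero by (b). If also $k\ge c$, every $\eta\in G_{jk}$ satisfies $r_\eta\le c/w_\eta\le k/m_k$. By (a), the contribution is then at most $2^{-k}$ at all times. By dominated convergence, the total over all $k>j$ tends to zero.

An account $i\le j$ pays finitely many parameters at each step $k$, all within $1/k$ of $\theta_i$. For $i=j$, only finitely many recipients are $\varepsilon$-far. For $i<j$, all but finitely many lie in a neighborhood of $\theta_i$ on which the ratios tend to zero uniformly, by (b). Each remaining $\varepsilon$-far recipient has $r_\theta\to0$, again by (b). Hence $F_\varepsilon\to0$, and Lemma 6 applies.

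**(i) Without a gap, some weights are good.** For arbitrary $\Theta$, run the same construction with $\theta_1=\mu$ and $J=\{1\}$. At step $k>1$, apply Lemma 7 for every admissible $S$ with $\theta_k\in\Theta_S$. Let $G_{1k}$ be the union of the guard sets and $N_k$ the largest exponent, or $\{\mu\}$ and 1 if there is no such $S$. Put $V_k=\{\theta_k\}$.

A random sequence has an admissible symbol set $S$. All ratios outside $\Theta_S$ vanish once the symbols of $S$ have appeared. The estimates above apply unchanged to the others. $\Box$

## 5 Definability Concepts

To prove that no criterion of some kind exists, we have to specify the kind. We present a class as a list $(\nu_1,\nu_2,\dots)$ of measures, with $\mu=\nu_1$. Repetitions are allowed, and their weights add up. With the product topology on the values $\nu_i(x)$, the lists form a Polish space. A criterion is a subset of this space.

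A set is $\mathbf\Sigma^1_1$ if it is the projection of a Borel set, $\mathbf\Pi^1_1$ if its complement is $\mathbf\Sigma^1_1$, and $\mathbf\Sigma^1_2$ if it is the projection of a $\mathbf\Pi^1_1$ set. A member of one of these classes is *complete* if every subset of $\mathbb N^\infty$ in the class is its preimage under a continuous map. A $\mathbf\Pi^1_1$-complete set is not $\mathbf\Sigma^1_1$. A $\mathbf\Sigma^1_2$-complete set is neither $\mathbf\Sigma^1_1$ nor $\mathbf\Pi^1_1$. In particular, neither is Borel [Kec95].

A criterion is Borel if it quantifies only over members of the class, strings and rationals, and compares Borel quantities such as total variation distances or relative entropy rates. This covers denseness in a fixed separable family and the absence of isolated points, for any Borel metric. It also covers both parts of Definition 3, because compactness of $\Delta_S$ reduces each system of inequalities to its finite subsystems.

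A *tree* is a nonempty set of finite sequences that is closed under prefixes. It is *well-founded* if it has no infinite branch. For a tree $T$ on $\{0,1\}\times\mathbb N$, we write nodes as pairs $(u,v)$ of strings of equal length, and put
$$P(T):=\{y\in\{0,1\}^\infty:\exists z\ \forall n\ (y_{1:n},z_{1:n})\in T\}.$$
We use three classical facts.

**(F1)** The set of well-founded trees, on $\mathbb N$ or on $\{0,1\}\times\mathbb N$, is $\mathbf\Pi^1_1$-complete [Kec95].

**(F2)** The set of trees with $P(T)\ne\{0,1\}^\infty$ is $\mathbf\Sigma^1_2$-complete. Indeed, every $\mathbf\Sigma^1_2$ subset of $\mathbb N^\infty$ has the normal form $\{\alpha:\exists y\in\{0,1\}^\infty\,\forall z\,\exists n\ (\alpha_{1:n},y_{1:n},z_{1:n})\notin U\}$ for a tree $U$ [Kec95]. The reduction maps $\alpha$ to the section of $U$ at $\alpha$.

**(F3)** There is a recursive tree $T$ such that the complement of $P(T)$ is nonempty and has no hyperarithmetical member. To see this, take Kleene's recursive tree on $\mathbb N$ that has infinite branches but no hyperarithmetical one [Rog67, Ch. 16], and code its branches in binary. The sequences that are not such codes form an arithmetical set, which equals $P(T)$ for some recursive $T$.

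The hyperarithmetical objects are closed under arithmetical definitions. They include all recursive, estimable, enumerable and approximable functions, that is, the whole hierarchy studied in [Hut05].

## 6 Convergence in General Classes

A *finite-state source* is a deterministic finite automaton that reads the past bits and attaches to each state a rational probability that the next bit is 1. We call it *moderate* if all these probabilities lie in $[\frac14,\frac34]$.

**Theorem 8 (No general criterion).** *Let $\mathcal X=\{0,1\}$.*

*i) The set of lists for which some weights are good for $\mu$ is $\mathbf\Sigma^1_2$-complete. The set for which all weights are good for $\mu$ is $\mathbf\Pi^1_1$-complete. Both lower bounds hold for lists of moderate finite-state sources with $\mu=\lambda$.*

*ii) There is a recursive list of moderate finite-state sources, with $\mu=\lambda$, that has good weights, but no mixture with good weights is hyperarithmetical.*

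*iii) Consider lists of finite-order Markov chains with rational transition probabilities and $\mu=\lambda$. No $\mathbf\Sigma^1_1$ set contains every such list for which all weights are good and omits every such list for which no weights are good. The same holds for lists of i.i.d. measures on the alphabet $\mathbb N$, with $\mu(a)=2^{-a}$.*

*All statements remain true if good weights are required to be good for every member of the class.*

Part (i) says that Definition 2 is already as simple as any equivalent condition can be, as measured by quantifiers over infinite objects. Part (ii) separates convergence from dominance. For a recursive list, the weights $2^{-i}$ give an estimable mixture that dominates the class. Convergence on the mixture's own random sequences can nevertheless force it outside the entire computability hierarchy. Part (iii) excludes even criteria that are allowed to err whenever the weights matter.

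The idea for (i) is to make the prior name an infinite binary sequence. For every $k$ the class contains $2^k$ nearly identical sources, indexed by the strings of length $k$. Any prior has a heaviest one, and the heaviest strings have a cluster point $y$. The data can then challenge $y$ by spelling out a branch of a tree that witnesses $y\in P(T)$. Each step along the branch earns one prediction error. The prior escapes exactly when it can name a $y$ that has no witness.

## 7 Proof of Theorem 8

**Upper bounds.** Randomness of $\omega$ and convergence along $\omega$ are Borel conditions on the list, $w$ and $\omega$. So "$w$ is good" is $\mathbf\Pi^1_1$. Quantifying universally or existentially over $w$ gives the upper bounds in (i).

**The class $\mathcal M_T$.** Let $T$ be a tree on $\{0,1\}\times\mathbb N$. Fix a recursive bijection $t\mapsto\#t$ from all possible nodes to $\mathbb N$ that gives the root the number 1.

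A *record* is a pair $(t,\sigma)$, where $t=(u,v)$ is a node and $\sigma$ is a binary string with $u\sqsubseteq\sigma$ and $\ell(\sigma)\ge\#t$. Its *level* is $\ell(\sigma)$. Each level has finitely many records, and we number the records level by level.

A binary sequence is parsed into *rounds*, each with five consecutive parts:

| Part | Form |
|---|---|
| header | $0^{i-1}1$, naming the $i$-th record $(t,\sigma)$, of level $k$ say |
| rise | any number of ones, then a zero |
| bonus | $2k^2$ arbitrary bits |
| test | one bit |
| fall | any number of zeros, then a one |

A header, rise or fall may last forever. The first round is *legal* if $t\in T$. A later round is legal if the previous round is legal, $t\in T$, $t$ properly extends the previous node, and the level exceeds the previous level.

Put $\varepsilon_k:=\frac1{4k}$. For $\tau\in\{0,1\}^k$ with $k\ge1$, the source $\nu_\tau$ *of level $k$* gives the next bit the following probability of being 1:

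- $\frac12+\varepsilon_k$ in the rise and the fall of a legal round of level $k$;
- $\frac12+\varepsilon_k$ in the bonus of a legal round with $\sigma=\tau$;
- $\frac34$ in the test of a legal round with $\sigma=\tau$;
- $\frac12$ everywhere else.

Let $\mathcal M_T$ consist of $\lambda$ and all $\nu_\tau$.

Each $\nu_\tau$ is a moderate finite-state source. It has to store only records of level at most $k$, the current part, and a bounded counter. It predicts $\frac12$ forever once a header is illegal or is too long to name such a record. Its automaton is computed from finitely many membership queries to $T$. Hence $T\mapsto\mathcal M_T$ is continuous, and it maps recursive trees to recursive lists.

Below, $r_\tau$ and $Z$ are taken relative to $\lambda$. We write $w_\tau$ for the weight of $\nu_\tau$ and $W_k:=\sum_{\ell(\tau)=k}w_\tau$.

A sequence has at most one legal round of level $k$. All ratios of level $k$ equal 1 before that round, agree with each other until its bonus, and are constant after it. A bonus consisting of ones multiplies $r_\sigma$ by
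$$g_k:=\Big(1+\frac1{2k}\Big)^{2k^2}\in[2^k,3^k],\tag{5}$$
and no other bonus multiplies it by more.

**Lemma 9 (Finitely many rounds).** *Let $w$ and $\mu\in\mathcal M_T$ be arbitrary. If $\omega$ is $\mu/\xi$-random and has finitely many legal rounds, then $\xi$ converges to $\mu$ on $\omega$.*

**Proof.** Unless $\omega$ ends in an infinite rise or fall of a legal round, all sources predict $\frac12$ from some common time on.

In the remaining case, let $k$ be the level of that round. The sources split into two groups. Those of level $k$ predict $\frac12+\varepsilon_k$, and all others predict $\frac12$. The contribution of the second group to $Z$ is eventually a positive constant. That of the first tends to $\infty$ in a rise and to $0$ in a fall. So the posterior weight of one group tends to 1. Since $\omega$ is $\mu/\xi$-random, $\mu$ belongs to that group. $\Box$

For $y\in\{0,1\}^\infty$, define weights $w^y$ as follows. The fair coin gets weight 1, the source indexed by $y_{1:k}$ gets $2^{-k}$, and every other source of level $k$ gets $8^{-k}$. These weights are summable.

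**Lemma 10 (A prior that escapes).** *If $y\notin P(T)$, then $w^y$ is good for every member of $\mathcal M_T$.*

**Proof.** By Lemma 9 we may assume that $\omega$ has infinitely many legal rounds. Each fixed source then eventually predicts $\frac12$, so we must show that $\xi(1|\omega_{1:n})\to\frac12$. Outside the test of a round of level $k$, the deviation is at most $\varepsilon_k$, and the levels tend to infinity.

The nodes of the rounds determine a branch $(y',z)$ of $T$, and necessarily $y'\ne y$. Hence all but finitely many rounds have $\sigma\ne y_{1:k}$. Just before the test of such a round, (5) bounds the posterior weight of $\nu_\sigma$ by
$$\frac{8^{-k}\,r_\sigma}{2^{-k}\,r_{y_{1:k}}}\le\Big(\frac34\Big)^k .$$
No other source deviates from $\frac12$ at this test, so (1) completes the proof. $\Box$

Call $y$ a *cluster point* of strings $\sigma_k\in\{0,1\}^k$ if each prefix of $y$ is a prefix of infinitely many $\sigma_k$. A cluster point always exists, by König's lemma.

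**Lemma 11 (A sequence that defeats the prior).** *Let $w$ have sum 1, and let $\sigma_k$ index a heaviest source of level $k$. If $(\sigma_k)$ has a cluster point $y\in P(T)$, then there is a sequence $\omega$ with*
$$Z(\omega_{1:n})\le4\ \text{ for all }n,\qquad \xi(1|\omega_{1:n})\ge\tfrac12+\tfrac1{64}\ \text{ for infinitely many }n .$$

**Proof.** Let $(y,z)$ be a branch of $T$, and put $t_j=(y_{1:j},z_{1:j})$. Choose $k_1<k_2<\dots$ with $k_j\ge\#t_j$ and $y_{1:j}\sqsubseteq\sigma_{k_j}$. Round $j$ of $\omega$ names the record $(t_j,\sigma_{k_j})$, so all rounds are legal. Abbreviate $k=k_j$ and $\sigma=\sigma_k$, and let $s$ be the current value of $w_\sigma r_\sigma$.

*Rise.* The contribution of level $k$ to $Z$ starts at $W_k<1$. Write ones until it first reaches 1, and then write a zero. Each bit changes it by a factor in $[\frac12,\frac32]$, so it ends in $[\frac12,\frac32]$. Since $w_\sigma\ge2^{-k}W_k$, we now have $2^{-k-1}\le s\le\frac32$.

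*Bonus.* At each position write 1 if $s<1$, and 0 otherwise. Then $s\le\frac32$ throughout. If a zero is ever written, $s\ge\frac12$ from then on. If not, (5) gives $s\ge\frac12$ at the end.

*Test.* Write 0, which halves $s$.

*Fall.* Write zeros until all ratios of level $k$ are at most $\frac12$, and then write a one. These ratios end below 1.

During the round, $\nu_\sigma$ contributes at most $\frac32$ to $Z$, and so do the other sources of level $k$ together. All remaining ratios are at most 1. Hence $Z\le4$. Just before the test, (1) shows that the prediction exceeds $\frac12$ by $s/(4Z)>\frac1{64}$. $\Box$

**(i)** If $P(T)\ne\{0,1\}^\infty$, Lemma 10 gives weights that are good for all members. If $P(T)=\{0,1\}^\infty$, Lemma 11 shows that no weights are good for $\lambda$. With (F2), this proves the first assertion.

If $T$ is well-founded, every sequence has finitely many legal rounds. By Lemma 9, all weights are then good for all members. Otherwise pick $y\in P(T)$. By Lemma 11, the normalization of $w^y$ is not good for $\lambda$. With (F1), this proves the second assertion.

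**(ii)** Take $T$ from (F3). By Lemma 10, some weights are good for all members of $\mathcal M_T$. Let $\xi$ be any mixture whose weights are good for $\lambda$.

For $\sigma\in\{0,1\}^k$, let $h_\sigma$ be the header that names the root together with $\sigma$. The bit after $h_\sigma1^m0$ is a bonus bit, so (1) gives
$$\lim_{m\to\infty}\xi(1|h_\sigma1^m0)=\frac12+\varepsilon_k\frac{w_\sigma}{W_k}.$$
Let $\sigma_k$ be the lexicographically first heaviest index of level $k$. By this formula, the sequence $(\sigma_k)$ is arithmetical in $\xi$, and so is its leftmost cluster point $y$. Lemma 11 implies $y\notin P(T)$. By (F3), $y$ is not hyperarithmetical, so neither is $\xi$.

**(iii)** Now let $T$ be a tree on $\mathbb N$, with all possible nodes again numbered bijectively and the root numbered 1. Put $\pi(a):=2^{-a}$ for $a\in\mathbb N$, and for $t\in T$ define
$$A_t:=\{\#s:s\sqsubseteq t\},\qquad m_t:=\pi(A_t)\in[\tfrac12,1),\qquad \pi_t:=\pi(\,\cdot\,|A_t).$$
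Code the number $a$ by the *block* $0^{a-1}1$. Independent $\pi$-distributed blocks produce $\lambda$. Independent $\pi_t$-distributed blocks produce a measure $\kappa_t$. Its predictions are rational and depend only on the number of trailing zeros, which is less than $\max A_t$. So $\kappa_t$ is a Markov chain of finite order.

Our list starts with $\lambda$. Its entry for the node $t$ is $\kappa_t$ if $t\in T$ and $\lambda$ otherwise. It depends continuously on $T$.

Let $r_t=\kappa_t/\lambda$. After exactly $n$ blocks, $r_t=m_t^{-n}$ if all of them lie in $A_t$, and $r_t=0$ otherwise. During the next block, $r_t$ is at most twice this value, and it vanishes after $\max A_t$ zeros.

*If $T$ is well-founded, all weights are good for $\lambda$.* Let $\omega$ be random. By (1) it suffices to show that $Y\to0$. If $\omega$ ends in $0^\infty$, this follows by dominated convergence.

Otherwise let $E$ be the set of blocks occurring in $\omega$. Suppose every finite subset of $E$ lies in some $A_t$. Then $E$ codes a chain in $T$, which must be finite. So $E\subseteq A_t$ for a single $t$, and $r_t$ is unbounded, contradicting randomness. Hence some finite subset of $E$ lies in no $A_t$, and $Y=0$ once its members have appeared.

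*All weights are good for each $\kappa_t$.* A $\kappa_t/\xi$-random sequence consists of infinitely many blocks from $A_t$. It contains the block $\#t$, since otherwise $t$ has a parent $s$ and $\kappa_s/\kappa_t$ is unbounded. After that block, the only surviving competitors are $\lambda$ and the $\kappa_s$ with $s$ properly extending $t$. When $n$ blocks are complete, their ratios to $\kappa_t$ are at most $2^{\max A_t}(m_t/m_s)^n$, where we read $m_s=1$ for $\lambda$. Since $m_s>m_t$, dominated convergence shows that the posterior weight of $\kappa_t$ tends to 1.

*If $T$ has an infinite branch, no weights are good for $\lambda$.* Let $t_j$ be the node of length $j$ on the branch. Write the block $\#t_1$, and then alternate two steps.

1. Choose a new, larger $j$ for which the current value of $\sum_{t\sqsupseteq t_j}w_tr_t$ is below $\frac12$. This is possible because the index sets decrease to $\emptyset$. Write the block $\#t_j$. Now $Y<1$ and $r_{t_j}>0$.
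2. Repeat the block 1 until $Y\ge1$ for the first time. This happens because $r_{t_j}$ grows geometrically.

We have $Y\le2$ at block boundaries and $Y\le4$ in between, so the sequence is random.

Let $b$ be the number of a node of length one other than $t_1$. Every surviving $t$ extends $t_1$, so $m_t\le1-2^{-b}$. At a block boundary, $\kappa_t$ therefore predicts 1 with probability $1/(2m_t)\ge\frac12+2^{-b-1}$. At the end of step 2 we have $Y/Z\ge\frac12$. By (1), the error is at least $2^{-b-2}$ infinitely often.

A $\mathbf\Sigma^1_1$ set as in (iii) would thus have exactly the well-founded trees as its preimage, contradicting (F1). For the alphabet $\mathbb N$, use the i.i.d. measures $\pi$ and $\pi_t$ themselves. The same proof applies, with no incomplete blocks to consider. $\Box$

## 8 Conclusions

For i.i.d. classes over a finite alphabet, the contrast between dense and gappy Bernoulli classes extends to an exact classification. The obstruction is a local maximum of the likelihood that is not the unique global one. On the line, this is a hole next to the true parameter. In higher dimension, it also arises from the shape of the model, and there are classes in which the choice of prior decides the outcome.

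No Borel classification exists for finite-state sources, for Markov chains of finite order, or for i.i.d. measures on a countable alphabet. For finite-state sources, the lower bounds match the complexity of the definition itself. Sufficient conditions, and results about particular classes, remain possible.

Our lower bounds use classes in which the number of states or the order is unbounded, and the Markov construction uses forbidden transitions. We leave open the exact criterion for Markov chains of a fixed order, and whether the existence of good weights is $\mathbf\Sigma^1_2$-complete already for Markov chains.

## References

[AH21] Y. Alexandr and A. Heaton. Logarithmic Voronoi cells. *Algebraic Statistics*, 12(1):75–95, 2021.

[Bec87] H. Becker. Pointwise limits of subsequences and $\Sigma^1_2$ sets. *Fundamenta Mathematicae*, 128:159–170, 1987.

[Ber66] R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1):51–58, 1966.

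[DF90] P. Diaconis and D. Freedman. On the uniform consistency of Bayes estimates for multinomial probabilities. *Annals of Statistics*, 18(3):1317–1327, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[HM07] M. Hutter and An. A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007. arXiv:0708.2319.

[Hut05] M. Hutter. On generalized computable universal priors and their convergence. Technical Report IDSIA-05-05, 2005. arXiv:cs/0503026.

[Hut09] M. Hutter. Open problems in universal induction & intelligence. *Algorithms*, 2(3):879–906, 2009. arXiv:0907.0746.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

[LH15] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 588:2–15, 2015.

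[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.

[Rya10] D. Ryabko. On finding predictors for arbitrary families of processes. *Journal of Machine Learning Research*, 11:581–602, 2010. arXiv:0912.4883.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24:422–432, 1978.

[ZJG11] M. Zhu, G. Jiang and S. Gao. Solving the 100 Swiss francs problem. *Mathematics in Computer Science*, 5:195–207, 2011. arXiv:0809.4627.
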